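# How many particles are needed to simulate a quasi-stationary distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regional and combine-split resampling were introduced to simulate quasi-stationary distributions (QSDs) with a fixed number of weighted particles. We determine, for a family of birth-death processes, how much any other resampling rule can gain. We allow every sampler whose $M$ particles follow the dynamics of the process and whose resampling is unbiased and preserves total weight. Consider a subcritical process with rates proportional to $x^\theta$, $0<\theta\le1$, and a non-minimal ('high energy') QSD. The smallest possible long-run fraction of time for which the current weighted sample misses this target by a small fixed amount is of order $M^{-2(1-\theta)/\theta}$, $1/(M\log M)$ or $1/M$, according as $\theta$ is below, equal to or above $2/3$. For a pure death process with these rates on $N$ states and a bottleneck at the top, we find the order of the number of particles at which failures become rarer than any power of that number. This threshold is at most of order $N^{1/3}$.

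**Keywords:** Quasi-stationary distributions; limiting conditional distributions; resampling methods; Sequential Monte Carlo; lower bounds

## 1. Introduction

Quasi-stationary distributions (QSDs) and limiting conditional distributions (LCDs) describe an absorbing Markov process that has survived for a long time. Griffin, Jenkins, Roberts and Spencer [7] simulate them by running a Sequential Monte Carlo (SMC) sampler indefinitely. Their resampling methods keep light particles in parts of the state space that the sampler would otherwise lose, which is essential when the space is reducible. They observe that their sampler does not reach the high energy QSDs of processes on infinite spaces. They also ask how particles should be allocated to regions, and suggest letting the regions change during the run.

In this paper we prove a lower bound that holds for all choices of regions, allocations and resampling times, and we construct samplers that attain it up to a constant factor. The processes treated include two examples from [7], the linear birth-death process and pure death processes with a bottleneck.

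### 1.1. Quasi-stationary distributions and particle samplers

Let $X$ be the process on $S\cup\{0\}$, $S=\{1,2,\dots\}$, with birth rate $\beta x^\theta$ and death rate $\gamma x^\theta$ in state $x$, where
$$0\le\beta<\gamma,\qquad 0<\theta\le1 .$$
Write $\tau$ for the time of absorption at $0$, and $Q$ and $P_t$ for the generator and semigroup restricted to $S$. Let
$$\alpha_*=\sup\{\lambda:\mathbb E_1e^{\lambda\tau}<\infty\}\in(0,\gamma].$$
For each $\alpha\in(0,\alpha_*)$ there is a unique QSD $u=u_\alpha$ with $uQ=-\alpha u$, and it satisfies $\gamma u(1)=\alpha$. These are the high energy QSDs. For $\beta>0$ see [3] and [12, Theorem 3.2]. For $\beta=0$ we have $\alpha_*=\gamma$ and
$$u_\alpha(x)=\frac{\alpha}{\gamma x^\theta}\prod_{y<x}\Big(1-\frac{\alpha}{\gamma y^\theta}\Big).\tag{1.1}$$

**Definition 1.1.** An *$M$-particle sampler* is an adapted system of at most $M$ particles in $S$, with positive weights, which evolves as follows.

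1. Between resampling steps the particles keep their weights and move as independent copies of $X$. Absorbed particles are removed.
2. Resampling steps occur at stopping times, finitely many in each bounded interval. Each particle is replaced by zero or more children at its own location. The total weight is unchanged. Given the past, the expected total weight of the children of a particle equals its weight.

We write $\eta_t$ for the weighted empirical measure normalized to mass one, with $\eta_t=0$ if no particle is left.

After normalization of the weights, the definition covers multinomial, residual, refilling, combine-split, regional and dynamic resampling as used in [7], as well as Fleming–Viot systems. The rule may depend on the whole past, on the rates and on the target.

**Definition 1.2.** Let $\|\cdot\|$ be the total variation distance. The *failure frequency* of a sampler, for target $u$ and tolerance $\varepsilon$, is
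$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb P\big[\|\eta_s-u\|>\varepsilon\big]\,ds .$$
Let $F(M)$ be its infimum over all $M$-particle samplers and all initial configurations.

Put
$$\Psi(M)=\begin{cases}M^{2(1-\theta)/\theta},&0<\theta<2/3,\\ M\log M,&\theta=2/3,\\ M,&2/3<\theta\le1.\end{cases}$$

**Theorem 1.3.** *Fix $\beta,\gamma,\theta$ as above and $\alpha\in(0,\alpha_*)$, and take $u_\alpha$ as the target. There is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, there are $c,C>0$ with*
$$\frac{c}{\Psi(M)}\le F(M)\le\frac{C}{\Psi(M)},\qquad M\ge2 .$$
*The upper bound is achieved by a sampler started from a single state.*

The case $\theta=1$ is the linear birth-death process, whose high energy QSDs have infinite mean. For $\theta<1$ they have finite moments of all orders. So the infinite mean, to which [7] attributes the difficulty, is not its only source. The lower bound holds even if we ask only for accuracy of the eigenvalue estimator $\widehat\alpha_t=\gamma\eta_t(1)$ of [7, Section 6].

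The closest earlier results are selection principles. Large stationary Fleming–Viot systems select the minimal QSD for subcritical Galton–Watson processes [1], for a class of birth-death processes [13], and for Brownian motion with drift [11]. Benaïm, Berah and Germain [2] study selection by reinforced processes on finite reducible spaces. Each of these results concerns one algorithm or one parametrized family of algorithms. Theorem 1.3 says how much of the selection principle survives when the weights and the resampling rule are arbitrary.

Lower bounds of other kinds are known. Webber, Aristoff and Simpson [14] bound the variance of time averages for all weighted ensemble methods driven by an ergodic chain. Under stability assumptions, the standard particle algorithm needs a number of particles logarithmic in the time horizon [4]. A nearly logarithmic lower bound for myopic particle filters is given in [6]. We know of no earlier bound that gives the polynomial rates above or the transition at $\theta=2/3$.

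### 1.2. Motivating example: pure death process

The same obstruction affects an ordinary LCD on a finite reducible space. Fix $0<\alpha<\gamma$. Consider the pure death process on $\{0,\dots,N\}$ with death rate $\gamma x^\theta$ at $x<N$ and death rate $\alpha$ at $N$. The top state is the bottleneck, so the LCD from $N$ is the left eigenvector $u^{(N)}$ with eigenvalue $-\alpha$. It agrees with (1.1) below $N$ and puts the remaining mass at $N$.

Define $F_N(M)$ as in Definition 1.2 for this process and target, and put
$$M_N=\begin{cases}N^{\theta/2},&0<\theta<2/3,\\ N^{1/3}/\log N,&\theta=2/3,\\ N^{1-\theta},&2/3<\theta<1,\\ \log N,&\theta=1.\end{cases}$$

**Theorem 1.4.** *Fix $0<\theta\le1$ and $0<\alpha<\gamma$. For each sufficiently small $\varepsilon>0$ there are $c,C>0$ such that the following hold for all $N\ge3$.*

*(i) If $2\le M\le cM_N$, then $c/\Psi(M)\le F_N(M)\le C/\Psi(M)$.*

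*(ii) If $M\ge CM_N$, then $F_N(M)\le C_bM_N^{-b}$ for every $b>0$, where $C_b$ does not depend on $N$ or $M$.*

*The upper bounds are achieved by samplers started from state $N$.*

Dynamic regional resampling with one region per communicating class uses at least $2N$ particles. Theorem 1.4 shows that order $M_N$ is enough to make failures very rare, and that no resampling rule can do so with a smaller order.

The exponents have a simple explanation. The total weight of an accurate sampler decays at a rate close to $\alpha$, so the particles absorbed at time $T$ cannot have been very unlikely. For $\theta<2/3$, paths of probability $e^{-O(T)}$ can shift an absorption time by about $T^{1-p}$, where $p=\theta/(2-2\theta)$. Each initial particle can therefore supply only a window of this length, and about $T^p$ particles are needed to cover $[0,T]$.

Section 2 collects estimates for $X$, and Section 3 proves the lower bounds. Section 4 introduces *timetabled resampling*, which Section 5 uses to prove the upper bounds. Constants $c,C$ may change from line to line and may depend on $\beta,\gamma,\theta,\alpha,\varepsilon$, but never on $M$, $N$ or $T$.

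## 2. Absorption times

Let $m(x)=\mathbb E_x\tau$ and $V_\lambda(x)=\mathbb E_xe^{\lambda\tau}$. Let $\sigma_x$ be the passage time from $x$ to $x-1$, and let $\Delta_x=\mathbb E\sigma_x=m(x)-m(x-1)$. During this passage the expected number of downward jumps from $x+j$ is $(\beta/\gamma)^j$, so
$$\Delta_x=\frac1\gamma\sum_{j\ge0}(\beta/\gamma)^j(x+j)^{-\theta}.$$
Thus $\Delta_x$ is decreasing, $\Delta_x\asymp x^{-\theta}$, and $Qm=-1$. Also $m(x)\asymp x^{1-\theta}$ for $\theta<1$, and $m(x)\asymp\log(1+x)$ for $\theta=1$.

From now on
$$p=\min\Big\{\frac{\theta}{2-2\theta},\,2\Big\},$$
with $p=2$ for $\theta=1$. The value $p=1$ corresponds to $\theta=2/3$. We have $\Delta_x\le Cm(x)^{-2p}$, and the two sides are of the same order when $p\le1$. Put $\bar\Delta(v)=\max\{\Delta_x:x\ge1,\ m(x)\ge v\}$.

**Lemma 2.1.** *Let $Y_t=m(X(t))-m(X(0))+t\wedge\tau$.*

*(a) For $t,d>0$,*
$$\mathbb P_x\Big[\sup_{s\le t}|Y_s|\ge d\Big]\le2\exp\Big(-\frac{c\,d^2}{(t+d)\,\bar\Delta(m(x)-t-d)}\Big).$$

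*(b) For $\kappa>0$ and $t\le3$, we have $\mathbb E_xe^{\kappa(m(X(t))-m(x))}\le C_\kappa$.*

*(c) Fix $\lambda_1<\alpha_*$. For $0\le\lambda\le\lambda'\le\lambda_1$ and $x\le y$,*
$$e^{\lambda m(x)}\le V_\lambda(x),\qquad \frac{V_{\lambda'}(x)}{V_\lambda(x)}\le e^{C(\lambda'-\lambda)m(x)},\qquad \frac{V_\lambda(y)}{V_\lambda(x)}\le e^{C(m(y)-m(x))},$$
*and $P_tV_\lambda\le e^{-\lambda t}V_\lambda$.*

*(d) For $1\le y\le\ell$,*
$$\frac{\alpha}{V_\alpha(\ell)}\int_0^\infty e^{\alpha s}P_s(\ell,y)\,ds=u_\alpha(y).$$

*Proof.* (a) The process $Y$ is a local martingale. From state $y$ its jumps have size at most $\Delta_y$, and its predictable quadratic variation grows at rate at most $(\beta+\gamma)y^\theta\Delta_y^2\le C\Delta_y$. Up to time $t$, and until $|Y|$ reaches $d$, we have $m(X)\ge m(x)-t-d$.

Now apply Freedman's inequality [10, Appendix B] to the stopped process. It states that a local martingale started at $0$, with jumps at most $a$ and predictable quadratic variation at most $v$, reaches modulus $d$ with probability at most $2\exp(-d^2/2(v+ad))$.

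(b) The same bounds on the jumps show that the generator applied to $e^{\kappa m}$ is at most $C_\kappa e^{\kappa m}$.

(c) Let $\sigma$ be the downward passage time for the walk with constant rates $\beta,\gamma$, which has a finite exponential moment. All the processes involved have the same jump chain, so $\sigma_x$ is stochastically dominated both by $\sigma_1$ and by $x^{-\theta}\sigma$. Using the first bound for small $x$ and the second for large $x$ gives $\mathbb E[\sigma_xe^{\lambda_1\sigma_x}]\le C\Delta_x$.

This quantity bounds the derivative of $\log\mathbb Ee^{\lambda\sigma_x}$ on $[0,\lambda_1]$. Since $V_\lambda(x)=\prod_{y\le x}\mathbb Ee^{\lambda\sigma_y}$, the two ratio bounds follow. The other claims are Jensen's inequality and the Markov property.

(d) Call the integral $g(y)$; it is finite by (c). Integrating the forward equation gives $(gQ)(y)=-\alpha g(y)$ for $y<\ell$. These equations determine $g(2),\dots,g(\ell)$ from $g(1)$, and $u_\alpha$ satisfies them too. Finally $\gamma g(1)=V_\alpha(\ell)$, because $\tau$ has density $\gamma P_s(\ell,1)$. $\square$

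## 3. The lower bound

### 3.1. Ancestral paths

Fix $\alpha<\lambda<\lambda'<\alpha_*$. For $0<\varepsilon_1<\min\{\alpha/2,\gamma-\alpha\}$, define $\bar w$ by
$$\frac{\bar w}{1-\bar w}=\frac{2\varepsilon_1}{\gamma-\alpha-\varepsilon_1}.$$
Choose $\varepsilon_1$ so small that $(\alpha+\varepsilon_1)/(1-\bar w)\le\lambda$.

Let $\zeta$ be the first time at which the sampler has $|\widehat\alpha-\alpha|>\varepsilon_1$. If a jump and some resampling steps occur at the same instant, the intermediate configurations count as well.

For a set $\mathcal B$ of paths $[s,t]\to S$, let $\eta_t(\mathcal B)$ be the normalized weight of the particles at time $t$ whose ancestral path on $[s,t]$ lies in $\mathcal B$. Let $\mathbb P_x[\mathcal B]$ refer to $X$ started from $x$ at time $s$.

Tough [11, Lemma 2.1] uses unbiasedness of the total weight to compare the Fleming–Viot absorption rate with the decay parameter. The next lemma applies this idea to sets of paths, through the many-to-one formula of branching process theory. It holds for both processes of Section 1.

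**Lemma 3.1.** *For every sampler,*
$$\mathbb E[\eta_t(\mathcal B);\,\zeta>t]\le\Big(e^{\lambda(t-s)}\sup_x\mathbb P_x[\mathcal B]\Big)^{1/2}.$$

*Proof.* Let $Z_t$ be the total weight. To each particle alive at time $r\in[s,t]$ attach the conditional probability that $X$, continuing its ancestral path, lies in $\mathcal B$. The weighted sum of these probabilities, divided by $Z_s$, is a bounded martingale in $r$. This follows from the Markov property between resampling steps and from unbiasedness across them. Hence
$$\mathbb E[\eta_t(\mathcal B)Z_t/Z_s;\,Z_s>0]\le\sup_x\mathbb P_x[\mathcal B].\tag{3.1}$$

The total weight changes only at absorptions. Absorption of a particle of normalized weight $W$ multiplies $Z$ by $1-W$ and lowers $\eta(1)$ by $W(1-\eta(1))/(1-W)$. On $\{\zeta>t\}$, every absorption up to time $t$ therefore has $W\le\bar w$.

Let $\Pi_r$ be the product of the factors $(1-W)^{-1}$ over the absorptions with $W\le\bar w$ that occur after $s$ and up to $r\wedge\zeta$. Before $\zeta$, its compensator grows at rate at most
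$$\Pi_r\,\frac{\gamma\eta_r(1)}{1-\bar w}\le\lambda\Pi_r .$$
So $e^{-\lambda(r-s)}\Pi_r$ is a supermartingale, and
$$\mathbb E[Z_s/Z_t;\,\zeta>t]\le e^{\lambda(t-s)}.\tag{3.2}$$
Since $\eta_t(\mathcal B)\le\eta_t(\mathcal B)^{1/2}$, the result follows from (3.1), (3.2) and the Cauchy–Schwarz inequality. $\square$

### 3.2. The time to the first failure

**Proposition 3.2.** *There is $C$ such that, for $M\ge2$, every $M$-particle sampler for $X$ satisfies $\mathbb P[\zeta>C\Psi(M)]\le1/2$, whatever its initial configuration. The same holds for the process of Section 1.2 when $M\le cM_N$.*

*Proof.* Condition on the initial configuration. By Lemma 2.1(c), applied with an exponent between $\lambda'$ and $\alpha_*$, there is $c_1\in(0,1]$ such that
$$\mathbb P_x[\tau>r]\le e^{-\lambda'r}\qquad\text{whenever } m(x)\le c_1r.\tag{3.3}$$

Put $\kappa=1+c_1/4$. We shall choose large constants $A$, $R$ and $A'$, in that order. Given $t\ge R$, write $t=r_{k_*}$, where $r_k=r_0\kappa^k$ and $r_0\in[R,\kappa R)$. Set $d_k=Ar_k^{1-p}$.

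For a path $\omega$ in $S$ with $\omega(t)=1$, let $y_k=m(\omega(t-r_k))$. Among such paths on $[t-r_k,t]$, define
$$\mathcal B_0=\{y_0>A'\},$$
$$\mathcal B_k=\{y_k\le c_1r_k\}\cup\{|y_{k-1}-y_k+r_k-r_{k-1}|>d_k\},\qquad1\le k\le k_*.$$

We have $r_k-r_{k-1}\le c_1r_k/4$, and $d_k\le c_1r_k/4$ once $R$ is large. From a state with $m(x)>c_1r_k$, Lemma 2.1(a) bounds the probability of the second event in $\mathcal B_k$ by
$$2\exp\Big(-\frac{c\,d_k^2}{r_k\cdot r_k^{-2p}}\Big)=2e^{-cA^2r_k}.$$
Choose $A$ with $cA^2\ge\lambda'$. Together with (3.3), this gives $\sup_x\mathbb P_x[\mathcal B_k]\le3e^{-\lambda'r_k}$ for $k\ge1$.

For fixed $R$, Lemma 2.1(a) also shows that $\sup_x\mathbb P_x[\mathcal B_0]\to0$ as $A'\to\infty$, uniformly in $r_0$. By Lemma 3.1 we can therefore choose $R$, and then $A'$, so that
$$\sum_{k=0}^{k_*}\mathbb E[\eta_t(\mathcal B_k);\,\zeta>t]\le\frac{\alpha}{8\gamma}\qquad\text{for all }t\ge R.\tag{3.4}$$

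Let $R\le t\le T$. A path that ends at $1$ and avoids all these sets satisfies
$$|m(\omega(0))-t|\le A'+\kappa R+\sum_{k=1}^{k_*}d_k\le D(T),\qquad 
D(T)=\begin{cases}CT^{1-p},&p<1,\\ C\log T,&p=1,\\ C,&p>1.\end{cases}$$

Take $T$ to be a large constant multiple of $\Psi(M)$, so that $T\ge2R$ and $2MD(T)<T/2$. Then some $t\in[T/2,T]$ is further than $D(T)$ from $m(x)$ for every initial particle location $x$. For this $t$, every particle in state $1$ at time $t$ has its ancestral path in one of the sets $\mathcal B_k$. On $\{\zeta>t\}$ these particles have normalized weight at least $\alpha/(2\gamma)$. Hence (3.4) gives $\mathbb P[\zeta>t]\le1/4$.

For the finite process, apply the same argument with $\beta=0$ to the paths that start below $N$. These never visit $N$. Add the set $\mathcal B'$ of paths on $[0,t]$ from $N$ to $1$. Its probability is at most the probability of reaching $1$ from $N-1$ within time $t$. By Lemma 2.1(a), this is at most $2e^{-\lambda't}$ if $m(N-1)\ge C'T$ for a large constant $C'$.

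That condition holds when $M\le cM_N$ with $c$ small, because $\Psi(M_N)\asymp m(N-1)$ for large $N$ and $\Psi(M)/M$ is nondecreasing. For $R$ large, the set $\mathcal B'$ adds at most $\alpha/(8\gamma)$ to (3.4), and we obtain $\mathbb P[\zeta>t]\le1/2$. $\square$

### 3.3. Proof of the lower bounds in Theorems 1.3 and 1.4

Resampling does not change the conditional mean of $\eta(1)$. The drift of $\eta(1)$ comes from jumps $2\to1$, jumps $1\to2$ and absorptions. Each such event changes $\eta(1)$ by at most the normalized weight of the particle involved, so the drift is at most $4\gamma$ in modulus.

Condition on the past up to the configuration that defines $\zeta$. For $0\le s\le s_0:=\min\{1,\varepsilon_1/(16\gamma^2)\}$, the conditional mean of $|\widehat\alpha_{\zeta+s}-\alpha|$ is then at least $3\varepsilon_1/4$. Since this error never exceeds $\gamma$, it exceeds $\varepsilon_1/2$ with conditional probability at least $\varepsilon_1/(4\gamma)$.

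Restart the argument at each multiple of $C\Psi(M)+1$. By Proposition 3.2, the expected time with error above $\varepsilon_1/2$ in each such interval is bounded below by a positive constant. Therefore
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb P\big[|\widehat\alpha_s-\alpha|>\varepsilon_1/2\big]\,ds\ge\frac{c}{\Psi(M)}.\tag{3.5}$$
Both targets give mass $\alpha/\gamma$ to state $1$, so the lower bounds hold with $\varepsilon_0=\varepsilon_1/(2\gamma)$. $\square$

**Remark 3.3.** By (3.5), the supremum over time of the $L^b$ error of $\widehat\alpha_t$ is at least $c\Psi(M)^{-1/b}$. For the high energy QSDs of the linear birth-death process, no sampler has a time-uniform $L^b$ error of order $M^{-1/2}$ for any $b>2$.

## 4. Timetabled resampling

### 4.1. Idea and parameters

We deliver weight to a high state $\ell$, the *gate*, at regular times and in amounts proportional to $e^{-\alpha t}$. Lemma 2.1(d) shows that this produces the profile $u_\alpha$ below the gate. Restarting from a fixed law is a classical way to construct QSDs [5]. Here the weight must be delivered by particles that follow the true dynamics, and we must use as few of them as the lower bound allows.

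At first we allow particles to be discarded outright, and call the result a *pruned system*. Section 4.4 turns a pruned system into a sampler.

Fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon/6$. Choose $y_0$ with $u(\{1,\dots,y_0\})\ge1-\delta$. Then choose $h>0$, with $1/h$ an integer, such that
$$e^{2\alpha h}\le1+\delta,\qquad e^{-3h(\beta+\gamma)y_0^\theta}\ge1-\delta .$$

Let $T$ be a large integer. A quantity is *negligible* if it is $O(T^{-b})$ for every $b$. An event has *overwhelming probability* if its complement has negligible probability.

Our particle budget is a constant multiple of $\Phi(T)$, defined as $T^p$, $T/\log T$ or $T$ according as $p<1$, $p=1$ or $p>1$. Note that $\Psi(\Phi(T))\asymp T$.

Let $B=\max\{1,2\Delta_1,(\log2)/\alpha\}$ and define levels
$$x_k=\min\{x:m(x)\ge kB\},\qquad m_k=m(x_k)\in[kB,kB+B/2].$$
Let $K$ be an integer in $[4T,5T]$, and put
$$L=\lceil T^{\min(p,1)/8}\rceil,\qquad n=L^6,\qquad\ell=x_L,\qquad J=\alpha/V_\alpha(\ell).$$
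By Lemma 2.1(c), $J\le\alpha e^{-\alpha BL}$ is negligible.

One *generation* will deliver weight
$$w_j=hJe^{-\alpha jh}$$
to the gate at about time $jh$, for each integer $0\le j<2T/h$.

### 4.2. Carriers

Let $\xi_k$ be the passage time from $x_k$ to $x_{k-1}$, and put $s_k=x_k^{-\theta/2}$. Then $s_k$ is decreasing and $s_k\le Ck^{-p}$, with $s_k\asymp k^{-p}$ when $p\le1$.

Since $m_k-m_{k-1}\asymp1$ and $\Delta_y\ge1/(\gamma y)$, we have $x_k\le Cx_{k-1}$ for $k\ge2$. So $\xi_k$ is a sum of order $s_k^{-2}$ independent variables $\sigma_y$. Each is dominated by $Cs_k^2\sigma$, and each has variance at least $cs_k^4$ because of its first holding time. Thus
$$\bar\xi_k=(\xi_k-\mathbb E\xi_k)/s_k$$
has variance at least $c$ and satisfies $\mathbb Ee^{c|\bar\xi_k|}\le C$. By Hölder's inequality there is $c_2>0$ such that, for an independent copy $\bar\xi_k'$,
$$\mathbb E\max(\bar\xi_k,\bar\xi_k')=-\mathbb E\min(\bar\xi_k,\bar\xi_k')=\tfrac12\mathbb E|\bar\xi_k-\bar\xi'_k|\ge2c_2.\tag{4.1}$$
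Keeping one of two copies thus steers the passage time by order $s_k$, at the cost of half the weight.

**The timetable.** Write $j=\sum_gj_g2^g$ in binary. For $L\le k\le K$ define
$$G_k=\frac{c_2}{h}\sum_{L<i\le k}s_i,\qquad f_j(z)=\sum_gj_g\,\mathrm{Leb}\big([2^g-1,2^{g+1}-1]\cap[0,z]\big),$$
$$a_k(j)=jh-(m_k-m_L)-hf_j(G_k).$$
The weight for index $j$ is due at level $x_k$ at time $a_k(j)$. In particular $a_L(j)=jh$. Since $f_j$ is nondecreasing and $1$-Lipschitz,
$$0\le a_{k-1}(j)-a_k(j)-\mathbb E\xi_k\le c_2s_k.\tag{4.2}$$

Let $g(k)=\lfloor\log_2(1+G_k)\rfloor$. The lowest $g(k)$ binary digits of $j$ cancel in $j-f_j(G_k)$. Hence $a_k(j)$ is constant on dyadic blocks of $2^{g(k)}$ consecutive indices, which we call *$k$-blocks*. The blocks become finer as $k$ decreases, and the $L$-blocks are singletons. All times $a_K(j)$ lie in $[-C_1T,-1]$ for some integer constant $C_1$.

**The algorithm.** For each $(K-1)$-block, a particle called a *carrier* is launched at $x_K$ within $h/2$ of the time $a_K(j)$. Section 5 explains how. The lateness of a carrier and of its descendants is measured against the timetable shifted by this launch error.

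For $k=K,\dots,L+1$, stage $k$ starts with a carrier at $x_k$ that serves a $(k-1)$-block $I$ and has weight $2^{k-L}\sum_{j\in I}w_j$. It proceeds as follows.

1. Split the carrier into two copies of equal weight and run them towards $x_{k-1}$.
2. If the carrier started the stage late, keep the first copy to arrive and discard the other at that moment. Otherwise discard the first copy on arrival and keep the second.
3. If $k>L+1$, split the survivor among the $(k-2)$-blocks in $I$, in proportion to their sums of the $w_j$.

A particle of weight exactly $w_j$ then reaches the gate for each $j$. We say that the timetable is *broken* as soon as a carrier reaches a level more than $h$ before $a_k(j)$, or is more than $h$ overdue there.

**Lemma 4.1.** *With overwhelming probability the timetable is never broken. At any time $t$ before it is broken, there are at most $C\Phi(T)$ carriers and their total weight is at most $CTJe^{-\alpha t}$. The carriers make at most $CT^2$ discards in all.*

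*Proof.* Fix $j$ and let $e_k$ be the lateness at $x_k$, so that $e_K=0$. By (4.1) and (4.2), $e_{k-1}=e_k+s_k\Gamma$, where $\Gamma$ has a uniformly bounded conditional exponential moment. Its conditional mean is at most $-c_2$ if $e_k>0$, and at least $c_2$ otherwise.

For a small constant $\kappa>0$, use $e^{|z|}\le e^z+e^{-z}$ and $s_{k-1}\ge s_k$ to obtain
$$\mathbb Ee^{\kappa|e_{k-1}|/s_{k-1}}\le(1-c)\,\mathbb Ee^{\kappa|e_k|/s_k}+C.$$
These expectations are therefore bounded, and
$$\mathbb P[|e_k|>h/2]\le Ce^{-\kappa h/(2s_L)}\le Ce^{-cL^p}.$$
There are $O(T^2)$ pairs $(j,k)$. This proves the first claim and bounds the number of discards.

Before the timetable is broken, a carrier in stage $k$ that serves $j$ at time $t$ satisfies
$$a_k(j)-h\le t\le a_{k-1}(j)+h.\tag{4.3}$$
The second inequality and $\alpha B\ge\log2$ give $2^{k-L}w_je^{\alpha t}\le CJ$. Summing over $j$ gives the weight bound.

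Since $G_k\le C(k-L)$, (4.3) also gives $-h\le jh-t\le C(k-L)$. So for each $i\ge1$, at most $Ci$ indices are being served in stages $k\le L+i$. The carriers serve disjoint blocks. Apart from one possibly incomplete block, a carrier in stage $k$ serves at least $(1+G_{k-1})/2$ indices. As $G_k$ is increasing, the number of carriers is at most
$$C\sum_{k=L}^K\frac1{1+G_k}.$$

If $p<1$, then $G_k\ge ck^{1-p}$ for $k\ge2L$, and the sum is $O(L+T^p)$. If $p=1$, then $G_k\ge c\log T$ for $k\ge T^{1/2}$, and the sum is $O(T/\log T)$. In all cases it is $O(T)$. $\square$

### 4.3. Regional resampling below the gate

Condition on the arrival times $t_j$ at the gate, and suppose that $|t_j-jh|\le h$. On arrival, particle $j$ is split into $n$ equal particles. These run freely until time $(j+2)h$, when they join the *pool*.

At each multiple of $h$ the pool undergoes regional resampling [7], a binned scheme of the weighted ensemble type [8]. The regions are $S_k=(x_{k-1},x_k]$, $k\ge1$. The particles in each occupied region are replaced by $n$ multinomial draws, which share the weight of the region equally.

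Let $\nu_t$ be $e^{\alpha t}$ times the weighted empirical measure of all descendants of the arrivals, taken before any resampling at time $t$. Its conditional mean is
$$\bar\nu_t=\sum_{j:\,t_j\le t}w_je^{\alpha t}P_{t-t_j}(\ell,\cdot).$$
Put $V=V_{\alpha+1/L}$. By Lemma 2.1(c), $JV(\ell)\le C$.

**Lemma 4.2.** *The following hold uniformly in the arrival times and in $t\in[0,4T]$.*

*(a) With overwhelming probability the pool lies in $\{1,\dots,\ell\}$ at every resampling time up to $4T$. While this holds, at most $CLn\le C\Phi(T)$ particles are used.*

*(b) If $|f|\le V$ and $b\ge2$, then $\|\nu_t(f)-\bar\nu_t(f)\|_{L^b}\le C_b/L$ for $T$ large.*

*(c) We have $\bar\nu_t(S)\le1+\delta$ and $\bar\nu_t(m)\le C$. If the arrivals include every $j$ with $t-T\le jh\le t-h$, then $\bar\nu_t(y)\ge(1-\delta)u(y)-o(1)$ for $y\le y_0$. These statements hold for any set of integer indices $j$.*

*(d) The mass $\bar\nu_{4T}(S)$ is negligible.*

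*Proof.* (a) Each particle runs for a time $s\in[h,3h]$ before it is next resampled. For $x\le\ell$, stochastic monotonicity and Lemma 2.1(a) give
$$\mathbb P_x[X(s)>\ell]\le\mathbb P_\ell[Y_s\ge h]\le2e^{-cL^{2p}}.$$
Only polynomially many particles are involved before the first exception.

(b) Give a particle of weight $w$ at location $x$ and time $s$ the value $we^{\alpha t}P_{t-s}f(x)$. By Lemma 2.1(c), its modulus is at most
$$we^{\alpha s}e^{-(t-s)/L}V(x).$$
The difference $\nu_t(f)-\bar\nu_t(f)$ is a sum over batches of $n$ particles. A batch is either drawn from a region or started at the gate. It contributes its value at its next resampling time, or at $t$ if that is earlier, minus the value of the particles it replaced. Conditionally on the past, this is a centred average of $n$ independent and identically distributed terms.

By Lemma 2.1(b) and (c), $\mathbb E_xV(X(s))^b\le C_bV(x)^b$ for $s\le3h$, and $V$ varies by a bounded factor within each region. The Marcinkiewicz–Zygmund inequality therefore bounds the conditional $L^b$ norm of a batch drawn from $S_k$ at time $s$ by
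$$C_bn^{-1/2}e^{-(t-s)/L}\nu_s(V\mathbf 1_{S_k}).$$
For a batch started at the gate the bound is $C_bn^{-1/2}e^{-(t-t_j)/L}$, because $JV(\ell)\le C$.

Let $U$ be the maximum of $\|\nu_s(V)\|_{L^b}$ over resampling times $s\le4T$. The same estimates show by induction that $U$ is finite. Minkowski's inequality, applied first over regions and then over times, gives
$$\|\nu_t(f)-\bar\nu_t(f)\|_{L^b}\le C_bn^{-1/2}L(U+1)=C_bL^{-2}(U+1).$$
Also
$$\bar\nu_t(V)\le C\sum_{j:\,t_j\le t}e^{-(t-jh)/L}\le CL.\tag{4.4}$$
Taking $f=V$ shows that $U\le CL$ for $T$ large, and (b) follows.

(c) Let $I_j=[t-jh-2h,\,t-jh-h]$. For $s\in I_j$,
$$s\le t-t_j\le s+3h,\qquad e^{\alpha s}\le e^{\alpha(t-jh)}\le e^{2\alpha h}e^{\alpha s}.$$
Consequently
$$\bar\nu_t(S)\le e^{2\alpha h}J\int_{\mathbb R}e^{\alpha s}\,\mathbb P_\ell[\tau>s]\,ds=e^{2\alpha h},$$
$$\bar\nu_t(m)\le e^{2\alpha h}J\int_{\mathbb R}e^{\alpha s}\,\mathbb E_\ell(\tau-s)^+\,ds=e^{2\alpha h}/\alpha .$$

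For $y\le y_0$, $s\ge0$ and $0\le r\le3h$, remaining at $y$ gives $P_{s+r}(\ell,y)\ge(1-\delta)P_s(\ell,y)$. Under the stated assumption the intervals $I_j$ cover $[0,T-2h]$, so
$$\bar\nu_t(y)\ge(1-\delta)J\int_0^{T-2h}e^{\alpha s}P_s(\ell,y)\,ds.$$
The omitted tail of the integral contributes at most $CLe^{-(T-2h)/L}$. Now use Lemma 2.1(d).

(d) At $t=4T$, every term in (4.4) has $t-jh\ge2T$, so the sum is at most $CLe^{-2T/L}$. $\square$

Suppose that the assumption in (c) holds at time $t$. By (b), (c) and Markov's inequality, with overwhelming probability
$$\nu_t(y)\ge(1-2\delta)u(y)\quad(y\le y_0),\qquad \tfrac12\le\nu_t(S)\le1+2\delta,\qquad\nu_t(m)\le C.\tag{4.5}$$
Suppose also that all other particles have total weight at most $\delta e^{-\alpha t}$. Then the normalized measure is at least $(1-5\delta)u$ on $\{1,\dots,y_0\}$. Its distance from $u$ is thus at most $6\delta=\varepsilon$.

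### 4.4. Discarding without bias

We use a form of Russian roulette [9] that preserves total weight. Suppose that the pruned system discards a particle whose normalized weight in the actual sampler is $W$.

- If $W<1/2$, then with probability $1-2W$ remove the particle and multiply all other weights by $1/(1-W)$.
- With the remaining probability $2W$, raise its normalized weight to $1/2$ and multiply all other weights by $1/(2(1-W))$. Call this an *accident*.
- If $W\ge1/2$, change no weights and declare an accident.

The total weight and every expected weight are preserved. After an accident the particle becomes the *stray*. If there is already a stray, the two are merged: one of them, chosen in proportion to weight, receives both weights. The stray otherwise runs freely until it is absorbed.

The result is a sampler in the sense of Definition 1.1. It consists of at most one stray together with the pruned system, whose weights are multiplied by a common factor. The pruned system evolves without reference to the stray. Whenever there is no stray, $\eta_t$ is the normalized measure of the pruned system.

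For the analysis, give each particle at its creation an independent trajectory of $X$ up to absorption, which it follows for as long as it is retained.

**Lemma 4.3.** *Consider a period of length at most $2T$, and assume the following of the pruned system.*

*(a) All particles present during the period are created in a time interval in which the expected number of creations is at most $e^{CT}$. Each particle created in that interval starts at a state with $\mathbb E_xe^{c\tau}\le e^{CT}$.*

*(b) With overwhelming probability, the normalized weights of the discards in the period have a negligible sum.*

*Then the longest lifetime $\Lambda$ of these trajectories satisfies $\mathbb E\Lambda^2\le CT^2$. The expected time occupied by strays arising from accidents in the period is negligible.*

*Proof.* Summing over creations gives $\mathbb Ee^{c\Lambda}\le e^{CT}$, and hence $\mathbb E\Lambda^2\le CT^2$. The presence of a stray only lowers the normalized weight of a discard. So by (b), the probability of an accident in the period is negligible. The time in question is zero if there is no accident and is at most $2T+\Lambda$ otherwise. The Cauchy–Schwarz inequality completes the proof. $\square$

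## 5. The upper bounds

### 5.1. Birth-death processes

Take $K=4T$. A *held pair* consists of two particles of equal weight at $x_K$. Whenever one of them jumps, it is discarded and the other is split in two. The pair stays at $x_K$, and its weight halves at rate $2(\beta+\gamma)x_K^\theta\le e^{CT}$. The sampler starts with one held pair, the *source*.

Generation $i\ge0$ is born at time $iT$, when its own clock reads $-C_1T$. Let $\omega_i$ be the weight of the source at that moment. The source gives weight $\omega_i/2$ to a new held pair, the *launcher*, keeps weight $\rho\omega_i$, and discards the rest.

The launcher splits off the carriers at their scheduled times, with all the weights of Section 4 multiplied by $\chi\omega_i$. It is discarded at local time $0$. Its number of halvings is Poisson, so we can choose $\chi=\chi(T)\in(0,1/2)$ so small that it runs short of weight with probability at most $e^{-T}$. We then set $\rho=\chi e^{-3\alpha T}$.

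A generation is *stopped*, and all its particles are discarded, if any of the following happens:

- its launcher runs short of weight;
- its timetable is broken;
- its pool has a particle above $\ell$ at a resampling time.

Otherwise it is *retired* at local time $2T$, by when all its carriers have arrived. Its particles are merged into one, chosen in proportion to weight. This particle becomes the stray, or is merged with the existing one.

At most $C_1+2$ generations coexist. By Lemmas 4.1 and 4.2(a), the sampler never has more than $C\Phi(T)$ particles.

Let period $i$ be the local time interval $[T,2T)$ of generation $i$. These periods are consecutive, and all earlier generations have been removed by the start of period $i$. Measure weight in units of $\chi\omega_i$. The source and all later generations descend from a total weight of $e^{-3\alpha T}$. The carriers of generation $i$ have total weight at most $CTJe^{-\alpha t}$ at local time $t$. By (4.5), at each time in the period the pruned system is within $\varepsilon$ of $u$ with overwhelming probability.

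It remains to bound the time occupied by strays. Let $E_i$ be the event that generation $i$ is not stopped and that (4.5) holds at all integer local times in $[T,2T]$. It has overwhelming probability.

The total weight of the pruned system is nonincreasing, so on $E_i$ it is at least $\frac12e^{-\alpha(t+1)}$ throughout the period. The normalized weights of the discards therefore sum to at most
$$C(T^3J+e^{-\alpha T}),$$
which is negligible. Condition (a) of Lemma 4.3 also holds. Indeed, every particle is created at or below $x_K$, no particle present is older than $CT$, and the held pairs jump at rate at most $e^{CT}$. So accidents in the period contribute negligible expected time.

On $E_i$, the retired particle has conditional mean remaining lifetime
$$\nu_{2T}(m)/\nu_{2T}(S)\le C.$$
Off $E_i$, its contribution is at most $(\mathbb P[E_i^c]\,\mathbb E\Lambda^2)^{1/2}$, which is negligible.

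Each period of length $T$ thus accounts for at most $C$ units of expected failure time. The stretch before period $0$ accounts for a finite amount. The failure frequency is therefore at most $C/T$.

Choosing the largest $T$ allowed by the particle budget $M$ gives $T\asymp\Psi(M)$. For bounded $M$ the claim is trivial. This completes the proof of Theorem 1.3. $\square$

For Theorem 1.4(i), use this sampler with $\beta=0$ and tolerance $\varepsilon/2$, after first letting one particle run from $N$ down to $x_K$. If $2\le M\le cM_N$ with $c$ small, then $x_K<N$. Moreover $N$ is then large enough that $\|u^{(N)}-u_\alpha\|\le\varepsilon/2$. $\square$

### 5.2. The pure death process above the threshold

We now prove Theorem 1.4(ii), and may assume that $N$ is large. The bottleneck provides a source that decays slowly, so no generation has to be retired.

By (1.1) and Scheffé's lemma, we can fix $\alpha'\in(\alpha,\gamma)$ such that $\|u_{\alpha'}-u^{(N)}\|\le\varepsilon/2$ for all large $N$. Use Section 4 with $\beta=0$, with $\alpha'$ in place of $\alpha$, and with tolerance $\varepsilon/2$. Take
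$$K=\max\{k:x_k<N\},\qquad T=\lfloor K/4\rfloor .$$
Then $T\asymp m(N-1)$ and $\Phi(T)\asymp M_N$.

**The source.** Keep $L$ particles of equal weight at $N$. Whenever one leaves, split the remaining weight among $L$ particles again. Let $R_t$ be $e^{\alpha't}$ times the weight at $N$, and scale the weights so that $R_0=J^{1/2}$. At each integer time, discard any weight in excess of $R_t=J^{1/2}$ and split the rest equally again. In particular $R_t\le CJ^{1/2}$ at all times.

Between integer times, $1/R_t$ decays at rate $\alpha'$ and is multiplied by $L/(L-1)$ at rate $\alpha L$. For $T$ large, $e^{ct}/R_t$ is therefore a supermartingale there, with $c=(\alpha'-\alpha)/2$. Hence
$$\mathbb E[J^{1/2}/R_{i+1}]\le1+e^{-c}\,\mathbb E[J^{1/2}/R_i],$$
and these expectations are bounded. By the maximal inequality, $R$ falls below $J^{3/4}$ in a given unit interval with probability at most $CJ^{1/4}$, which is negligible.

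**The generations.** Generation $i\ge0$ has its local time origin at $o_i=(C_1+1)T+2iT$, and its weights are multiplied by $e^{-\alpha'o_i}$. The scheduled arrivals of all generations then form a single sequence with spacing $h$ and weights $hJe^{-\alpha't}$.

Each initial carrier is split off from the first particle to leave $N$ after local time
$$a_K(j)-\big(m(N-1)-m_K\big),$$
and runs freely to $x_K$. All departing weight that is not used in this way is discarded.

The wait for a departure is exponential with rate $\alpha L$, and $m(N-1)-m_K\le3B/2$. By Lemma 2.1(a), the launch error is at most $h/2$ with overwhelming probability. When $R_t\ge J^{3/4}$, a departing particle has weight at least $J^{3/4}e^{-\alpha't}/L$. This exceeds the $CTJe^{-\alpha't}$ that carriers can require.

Stop a generation if a launch cannot be made within these limits, if its timetable is broken, or if its pool has a particle above $\ell$ at a resampling time. Otherwise discard it at local time $4T$.

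Boundedly many generations coexist. Each has at most $C\Phi(T)$ initial carriers, by the count in Lemma 4.1. So at most $CM_N$ particles are used.

**Accuracy.** Let period $i\ge1$ be $[o_i,o_{i+1})$. With overwhelming probability none of the generations present in this period is stopped. Apply Lemma 4.2(b) to generations $i-1$ and $i$ separately, and Lemma 4.2(c) to their combined arrivals. This gives (4.5) for their combined measure, with overwhelming probability at each time in the period.

All other particles have total weight at most $C(J^{1/2}+TJ)e^{-\alpha't}$. So at each such time, the pruned system is within $\varepsilon$ of $u^{(N)}$ with overwhelming probability.

As in Section 5.1, with overwhelming probability the total weight is at least $ce^{-\alpha't}$ throughout the period. The normalized weights of the discards from the source and the carriers then sum to at most
$$C(TJ^{1/2}+T^3J).$$
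A pool discarded at local time $4T$ has negligible normalized weight with overwhelming probability, by Lemma 4.2(d) and Markov's inequality.

Condition (a) of Lemma 4.3 holds because $\mathbb E_Ne^{\alpha\tau/2}=2V_{\alpha/2}(N-1)\le e^{CT}$, and the expected number of creations in time $CT$ is polynomial in $T$. By that lemma, the expected failure time per period is negligible. Since $M_N\le CT$, the failure frequency is $O(M_N^{-b})$ for every $b$. $\square$

## 6. Conclusion

For birth-death processes with power-law rates, we have found the order of the smallest failure frequency that unbiased, weight-preserving resampling can achieve for a high energy QSD. The same argument gives the order of the number of particles needed for the LCD of a finite pure death process with a bottleneck. The optimal orders are attained by combining regional resampling near the absorbing state with groups of particles that move according to a timetable.

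The lower bounds concern the current weighted sample. They do not apply to averages over many sampling times, or to methods that change the dynamics of the particles. The constructions use the eigenvalue and the mean absorption times, and they economize on particles rather than on simulated jumps, so we do not propose them as practical algorithms. We have not determined the dependence of the constants on $\varepsilon$, or the optimal failure frequency for constant rates, $\theta=0$.

## References

[1] Asselah, A., Ferrari, P. A., Groisman, P. and Jonckheere, M. (2016). Fleming–Viot selects the minimal quasi-stationary distribution: the Galton–Watson case. *Ann. Inst. H. Poincaré Probab. Statist.* **52**, 647–668.

[2] Benaïm, M., Berah, T. and Germain, P. (2026). Selection principles for quasi-stationary distributions and reinforcement processes. arXiv:2606.25857.

[3] Cavender, J. A. (1978). Quasi-stationary distributions of birth-and-death processes. *Adv. Appl. Prob.* **10**, 570–586.

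[4] Del Moral, P. and Gerber, M. (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

[5] Ferrari, P. A., Kesten, H., Martínez, S. and Picco, P. (1995). Existence of quasi-stationary distributions. A renewal dynamical approach. *Ann. Prob.* **23**, 501–521.

[6] Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. and Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

[7] Griffin, A., Jenkins, P. A., Roberts, G. O. and Spencer, S. E. F. (2016). Simulation from quasi-stationary distributions on reducible state spaces. arXiv:1612.01872.

[8] Huber, G. A. and Kim, S. (1996). Weighted-ensemble Brownian dynamics simulations for protein association reactions. *Biophys. J.* **70**, 97–110.

[9] Kahn, H. and Harris, T. E. (1951). Estimation of particle transmission by random sampling. *Nat. Bur. Standards Appl. Math. Ser.* **12**, 27–30.

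[10] Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

[11] Tough, O. (2023). Selection principle for the Fleming–Viot process with drift $-1$. arXiv:2306.03585.

[12] van Doorn, E. A. (1991). Quasi-stationary distributions and convergence to quasi-stationarity of birth-death processes. *Adv. Appl. Prob.* **23**, 683–700.

[13] Villemonais, D. (2015). Minimal quasi-stationary distribution approximation for a birth and death process. *Electron. J. Prob.* **20**, no. 30.

[14] Webber, R. J., Aristoff, D. and Simpson, G. (2020). A splitting method to reduce MCMC variance. arXiv:2011.13899.
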